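# Optimal A/B Testing Under Autoregressive Drift: Sturmian Designs and $\sqrt T/\log T$ Neyman Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

When the arm means of an A/B test drift, precision depends on when each arm is sampled as well as on how often. We solve the resulting design problem for independent, positively autocorrelated Gaussian AR(1) arm means observed with noise. For every batch size, no adaptive design and no estimator of the time-averaged treatment effect improves, beyond a boundary term, on the Kalman smoother with a Sturmian schedule, which has treated $\lfloor\rho^*t\rfloor$ units by period $t$. The proof is an exact reduction to a Frenkel–Kontorova model. The optimal rate $\rho^*$, which takes the place of the Neyman allocation, is a complete devil's staircase: it is continuous in the parameters, yet rational and locally constant almost everywhere. Shao, Wei and Wang asked whether the Neyman regret in this model is of order $\log T$ or $\sqrt T$. We prove that its minimax order is $\sqrt T/\log T$, and that one design attains this rate while having bounded regret at almost every parameter. When the long-run levels are unknown, we find the corresponding efficiency bound and attain it with an estimator that is unbiased for every array of potential outcomes.

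## 1 INTRODUCTION

Shao et al. (2026) model the arm means of an A/B test as latent AR(1) processes and estimate the running average treatment effect with a Kalman smoother. They ask which allocation rule minimizes its asymptotic variance. Their answer is the best constant treatment fraction $\pi$, computed as though exactly $n\pi$ of the $n$ units in each period were treated. They leave open how much it costs to learn the optimal allocation.

Units are indivisible, so this calculation is a relaxation. In a stationary experiment the relaxation is harmless, because only the total counts matter. Under drift, rounding has a cost in every period, and the relaxed optimum is generally unattainable. The actual problem is to optimize over integer sequences, with a matrix inverse coupling all periods.

**Remark.** The effect is largest when few randomization units are available per period, as in fully sequential, switchback and market-level experiments. For $n=1$, the best attainable variance can exceed the relaxed one by any factor, and coin flipping can have four times the optimal variance (Section 6). For large batches the gap is small, but the structure and the regret rate found below hold for every fixed $n$.

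For independent units, efficiency bounds for adaptive designs depend only on the average propensity (Li and Simchi-Levi, 2026). Neyman regret was introduced by Dai et al. (2023). Depending on the setting, the known rates are logarithmic (Neopane et al., 2024; Noarov et al., 2025) or of order $\sqrt T$ (Chen et al., 2025). For experiments ordered in time, Kiefer and Wynn (1984) study optimal treatment sequences under a common autoregressive error, and Guo and Liang (2026) optimize within classes of Markov designs under carryover.

The closest results come from sampling and filtering. Hájek (1959) proved that systematic sampling is optimal under a convex correlogram when the estimator is fixed to be Horvitz–Thompson. Blight (1973) treated optimal prediction for an AR(1) population observed without noise, where the gaps between observations decouple. Dance and Silander (2017) proved that threshold policies, which generate Sturmian sequences, are optimal for discounted costs of the scalar *filtering* variance. Here the observations are noisy and the weights are optimized jointly with the design. The objective sums all entries of the *smoothing* covariance matrix, so none of these results applies.

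Sturmian optimizers and devil's staircases are also familiar from convex pair interactions and queues (Hubbard, 1978; Bak and Bruinsma, 1982; Hajek, 1985), and from the Frenkel–Kontorova model (Aubry and Le Daeron, 1983). We use Aubry's ordering argument, in the form given by Caffarelli and de la Llave (2001). The new ingredient is an identity, (8) below, that converts the smoother variance into such a model.

**Contributions.** First, we determine the efficiency bound over all adaptive designs and all estimators, and a schedule that attains it (Theorems 4.2 and 4.3). Second, we show that the optimal allocation is a complete devil's staircase (Theorem 4.4). Third, we determine the minimax order of the Neyman regret (Theorem 4.6). Finally, we extend the design result to unknown levels and to a drift shared by both arms (Section 5).

## 2 NOTATION, PROBLEM STATEMENT, AND ASSUMPTIONS

In each period $t=1,\dots,T$, exactly $n\ge1$ units arrive, and $k_t\in\{0,\dots,n\}$ of them receive arm 1. The potential outcomes for arm $d\in\{0,1\}$ are
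$$Y_{it}(d)=\mu_t(d)+\varepsilon_{it}(d),\qquad \mu_t(d)=\beta_d\,\mu_{t-1}(d)+\eta_{d,t}.$$

**Target estimand.** We estimate $\bar\tau_T=T^{-1}\sum_{t\le T}(\mu_t(1)-\mu_t(0))$.

**Assumption 2.1** (State-space model). The variables $\eta_{d,t}\sim\mathcal N(0,q_d)$ and $\varepsilon_{it}(d)\sim\mathcal N(0,\sigma_d^2)$ are independent, and the states are stationary. The parameter $\vartheta=(\beta_d,q_d,\sigma_d^2)_{d=0,1}$ lies in a compact box $\Theta\subset((0,1)\times(0,\infty)^2)^2$ with nonempty interior.

**Assumption 2.2** (Adaptive design). The assignments in period $t$ are an arbitrary function of earlier observations and of external randomness.

Positive constants $c,C$ depend only on $n$ and $\Theta$ and may change from line to line. We write $\bar k$ for the mean of a finite sequence $k$.

**Problem statement.**

1. *(Design and estimation)* For known $\vartheta$, minimize $\mathbb E(\hat\tau-\bar\tau_T)^2$ over designs and estimators.
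2. *(Learning)* Find the additional cost of not knowing $\vartheta$.

## 3 ESTIMATORS

### 3.1 The Smoother Under an Adaptive Design

Consider one arm and drop its index. Put
$$a=\beta/q,\qquad m=(1-\beta)^2/q,\qquad \lambda=1/\sigma^2,\qquad s^2=q/(1-\beta^2).$$
On $\mathbb Z$, the state has covariance $s^2\beta^{|t-t'|}$ and precision operator
$$(Ax)_t=mx_t+a(2x_t-x_{t-1}-x_{t+1}).$$
Its precision matrix $A_T$ on $\{1,\dots,T\}$ has the same entries, except that the first and last diagonal entries are $1/q$ (for $T\ge2$). For counts $k=(k_1,\dots,k_T)$, viewed also as a diagonal matrix, define
$$u=(A_T+\lambda k)^{-1}\mathbf 1,\qquad F(k)=\sum_{t\le T}u_t .$$

Let $Y^+_{d,t}$ be the sum of the outcomes observed on arm $d$ in period $t$. The Kalman smoother estimator is
$$\hat\tau^{\rm Smooth}_T=\frac1T\sum_{t\le T}\big(\lambda_1u_{1,t}Y^+_{1,t}-\lambda_0u_{0,t}Y^+_{0,t}\big),\tag{1}$$
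where arm 0 uses the counts $n-k$.

The assignment probabilities factor out of the likelihood. Hence, under any design, $\bar\tau_T$ is conditionally Gaussian given the data, with mean (1) and variance $(F_1(k)+F_0(n-k))/T^2$. Every estimator therefore satisfies
$$T^2\,\mathbb E(\hat\tau-\bar\tau_T)^2=\mathbb E\big[F_1(k)+F_0(n-k)\big]+T^2\,\mathbb E(\hat\tau-\hat\tau_T^{\rm Smooth})^2.\tag{2}$$

### 3.2 Infinite Schedules

For a bounded sequence $k$ of counts on $\mathbb Z$, let $u^k$ be the bounded solution of
$$(A+\lambda k)u^k=\mathbf 1.\tag{3}$$
By Lemma A.1, the time average of $u^k$ is the arm's contribution to the asymptotic variance.

## 4 STUDY DESIGN AND NEYMAN REGRET

### 4.1 The Optimal Schedule

**Definition 4.1** (Sturmian schedule). The schedule with rate $\rho\ge0$ and phase $\phi$ is
$$k^{\rho,\phi}_t=\lfloor\rho t+\phi\rfloor-\lfloor\rho(t-1)+\phi\rfloor .$$
We use the name for rational rates too. Set
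$$v(\rho)=\int_0^1u_0^{k^{\rho,\phi}}\,d\phi,\qquad V(\rho)=v_1(\rho)+v_0(n-\rho),\qquad V^*=\min_{0\le\rho\le n}V(\rho),$$
where $v_d$ is $v$ for arm $d$. The minimizer, which is unique by Theorem 4.4, is denoted $\rho^*=\rho^*(\vartheta)$.

For rational $\rho$, all phases give shifts of one periodic sequence, and $v(\rho)$ is the average of $u^k$ over a period.

**Theorem 4.2** (Rearrangement inequality). *Let $\beta\in(0,1)$ and $q,\sigma^2>0$. If $k$ is an $L$-periodic sequence of nonnegative integers with mean $\rho$, then*
$$\frac1L\sum_{t=1}^Lu^k_t\ge v(\rho).$$

*Proof sketch.* We give observation $i$ a cell $[y_{i-1},y_i]$ of the time axis. The variance explained by the data is proportional to the maximum, over cell boundaries, of a sum of one-cell terms. Optimizing the observation time for each cell leaves a supermodular function of consecutive boundaries. Its least maximizer is ordered with respect to its own translates, which makes the observation times Sturmian. See Appendix B.1. □

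The relaxed variance of Shao et al. (2026, Theorem 4.4) is, in our notation,
$$V_{\rm Smooth}(\pi)=\frac1{m_1+\lambda_1n\pi}+\frac1{m_0+\lambda_0n(1-\pi)}.$$

**Theorem 4.3** (Efficiency bound). *Under Assumptions 2.1 and 2.2:*

*(i) Every design and estimator satisfies $T^2\,\mathbb E(\hat\tau-\bar\tau_T)^2\ge TV^*-C$.*

*(ii) The schedule $k^{\rho^*,\phi}$, with any phase, gives $T^2\,\mathbb E(\hat\tau^{\rm Smooth}_T-\bar\tau_T)^2\le TV^*+C$.*

*(iii) $V(\rho)\ge V_{\rm Smooth}(\rho/n)$, with equality exactly when $\rho$ is an integer.*

*Proof.* See Appendix B.2. □

Thus the relaxed optimum is attainable only if it happens to treat a whole number of units per period.

**Remark** (Randomization). With a uniform phase and a random choice of units within periods, each unit is treated with probability $\rho^*/n$. If $1\le\rho^*\le n-1$, propensities given the past also lie in $[1/n,1-1/n]$. Otherwise some periods sample only one arm, which Assumption 2.2 permits.

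### 4.2 The Optimal Allocation

For $w>0$, let $\vartheta^w$ be $\vartheta$ with $q_1$ and $\sigma_1^2$ multiplied by $w$. The classical Neyman allocation is a smooth, strictly increasing function of $w$. The optimal allocation under drift is neither.

**Theorem 4.4** (Devil's staircase).

*(i) $V$ is strictly convex. It has a corner at every rational in $(0,n)$ and is differentiable at every irrational.*

*(ii) For $\vartheta,\vartheta'\in\Theta$, $\ |\rho^*(\vartheta)-\rho^*(\vartheta')|\le C/\log(e+1/|\vartheta-\vartheta'|)$.*

*(iii) The map $w\mapsto\rho^*(\vartheta^w)$ is continuous, nondecreasing and onto $[0,n]$. It takes each rational value on an interval of positive length, and these intervals cover almost every $w$.*

*(iv) For almost every $\vartheta$, the function $\rho^*$ is rational and constant on a neighborhood of $\vartheta$.*

*Proof sketch.* Splitting a Farey interval $[p/b,\,p'/b']$ at its mediant lowers $v$ below the chord by an explicit amount. That amount is bounded above and below by exponentials in $-(b+b')$. See Appendix B.3. □

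### 4.3 Neyman Regret

We measure the cumulative excess variance of a design against the attainable optimum:
$$\mathrm{Reg}_T(\vartheta)=\mathbb E_\vartheta\big[F_1(k)+F_0(n-k)\big]-TV^*(\vartheta).$$
This is the criterion of Shao et al. (2026, Appendix E), multiplied by $T$ and with $V^*$ as the benchmark. Against the relaxed benchmark, Theorem 4.3 shows that regret is generally linear even when $\vartheta$ is known.

**Definition 4.5** (Adaptive Sturmian design). In epoch $E_j=[2^j,2^{j+1})$, use the counts $k_t^{\rho_j,0}$ with $\rho_j=\rho^*(\hat\vartheta_j)$. Here $\hat\vartheta_j\in\Theta$ is fitted to three autocovariances per arm from epoch $E_{j-1}$, as specified in Appendix B.4.

**Theorem 4.6** (Minimax Neyman regret). *Suppose $\rho^*$ is not constant on $\Theta$ and $0<\rho^*<n$ throughout $\Theta$.*

*(i) For $T\ge C$, every design that does not depend on $\vartheta$ has $\sup_\Theta\mathrm{Reg}_T\ge c\sqrt T/\log T$.*

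*(ii) For $T\ge2$, the adaptive Sturmian design has $\sup_\Theta\mathrm{Reg}_T\le C\sqrt T/\log T$.*

*(iii) The same design has $\sup_T\mathrm{Reg}_T(\vartheta)<\infty$ for almost every $\vartheta\in\Theta$.*

*(iv) Under this design, a plug-in estimator has $T^2\,\mathbb E(\hat\tau-\bar\tau_T)^2\le TV^*+\mathrm{Reg}_T+C\log^2T$ for $T\ge2$.*

*Consequently, the minimax value of $T^2\,\mathbb E(\hat\tau-\bar\tau_T)^2-TV^*$ over all designs and estimators is of order $\sqrt T/\log T$.*

*Proof sketch.* At the edge of a step of the staircase, changing $\vartheta$ by $\epsilon$ moves $\rho^*$ by order $1/\log(1/\epsilon)$. Over that range $V$ has slope of order $\epsilon$. A change of size $\epsilon=T^{-1/2}$ cannot be reliably detected, so it costs $T\epsilon/\log(1/\epsilon)$. Theorem 4.4(ii) shows that no parameter is worse. See Appendix B.4. □

The hypothesis holds for every sufficiently small box around a parameter at which $\rho^*$ is irrational.

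## 5 EXTENSIONS AND DISCUSSIONS

### 5.1 Unknown Levels and Misspecification

So far, as in Shao et al. (2026), the arm means revert to a known level. Now let $\mu_t(d)=\theta_d+X_t(d)$, where $X(d)$ is the AR(1) process, $\vartheta$ is known and $\theta\in\mathbb R^2$ is unknown. Define
$$v^\circ=\frac{v}{1-mv},\qquad V^\circ=\min_{0<\rho<n}\big\{v_1^\circ(\rho)+v_0^\circ(n-\rho)\big\}.$$

Run the Sturmian schedule at a minimizing rate, with a uniform phase and a random choice of units within periods. Let $\hat\tau^\circ$ be (1) with each arm's $u_t$ replaced by $u_t^k/(1-mv)$, computed from that arm's infinite schedule and rate.

**Theorem 5.1.** *(i) For every design and estimator, the average of $T^2\,\mathbb E_\theta(\hat\tau-\bar\tau_T)^2$ over $\theta\sim\mathcal N(0,I_2)$ is at least $TV^\circ-C$.*

*(ii) For every $\theta$, $\ T^2\,\mathbb E_\theta(\hat\tau^\circ-\bar\tau_T)^2\le TV^\circ+C(1+|\theta|^2)$.*

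*(iii) For every fixed array of potential outcomes, $\hat\tau^\circ$ is unbiased, over the randomization, for $(nT)^{-1}\sum_{i,t}(Y_{it}(1)-Y_{it}(0))$.*

*Proof.* See Appendix B.5. □

Unbiasedness under arbitrary misspecification therefore costs nothing at first order. The proof of Theorem 4.3(iii) also gives $v^\circ(\rho)\ge\sigma^2/\rho$, with equality at integers. So at a constant count, the smoother's advantage over the difference in means comes entirely from knowing the levels.

### 5.2 A Common Drift

Suppose instead that $Y_{it}(d)=\theta_d+X_t+\varepsilon_{it}(d)$, with one AR(1) process shared by the arms and possibly unequal noise variances. Let $\mathcal I(k)$ be the Fisher information matrix for $\theta$ under a fixed schedule of length $T$.

**Theorem 5.2.** *Every schedule satisfies $\mathcal I(k)\preceq\mathcal I(k^{\bar k,0})+C I_2$.*

*Proof.* See Appendix B.6. □

## 6 NUMERICAL EXAMPLES

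The following values are calculated directly, without simulation. Take $n=1$ and identical arms. By symmetry $\rho^*=1/2$, and solving (3) gives
$$V^*=\frac{2m+\lambda+8a}{m(m+\lambda)+2a(2m+\lambda)}.$$

As $\sigma\to0$, the relaxed variance tends to zero, while $V^*\to q/(1+\beta^2)$. If also $\beta\to1$, a gap of $g$ periods between observations leaves variance $q(g^3-g)/12$. Fair coin flips have $\mathbb Eg=2$ and $\mathbb Eg^3=26$. They give asymptotic variance $2q$, four times the optimal $q/2$.

For $\beta=1/2$, $q=1/4$ and $\sigma^2=1/8$, the one-arm variances are as follows.

| $\rho$ | $0$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|---|
| attainable, $v(\rho)$ | $1$ | $37/93$ | $13/49$ | $29/141$ | $1/9$ |
| relaxed | $1$ | $3/11$ | $1/5$ | $3/19$ | $1/9$ |

Here (13) gives $v'(\frac12-)<-0.616$ and $v'(\frac12+)>-0.404$. Strict alternation therefore stays optimal at $\vartheta^w$ for all $w\in[2/3,3/2]$, while the relaxed allocation moves from about $0.44$ to $0.56$.

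## 7 CONCLUSION

Under AR(1) drift, the optimal experiment spreads each arm's observations as evenly as the integers allow, at a rate that almost always locks to a rational number. Adaptivity is useful only for learning that rate, and the worst-case cost of learning it is of order $\sqrt T/\log T$.

The proofs use the scalar Markov structure of the state. Seasonal states, partially correlated arms and more than two arms remain open, as does the sharp regret with unknown levels.

# Supplementary Materials

## A USEFUL LEMMAS

**Lemma A.1** (Locality). *For counts and rates in $[0,n+1]$, the following hold with some $\gamma<1$.*

*(i) In both the finite and the infinite problem, $0<u_t\le1/m$ and $|\nabla_\vartheta u_t|\le C$.*

*(ii) Let $k_I$ be the restriction of $k$ to a finite interval $I$. The solution for $k_I$ differs from $u^k$ at $t\in I$ by at most $C\gamma^{\operatorname{dist}(t,I^c)}$. Hence $|F(k_I)-\sum_{t\in I}u^k_t|\le C$, and concatenation satisfies $|F(kk')-F(k)-F(k')|\le C$.*

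*(iii) $|v(\rho)-v(\rho')|+|\nabla_\vartheta v(\rho)-\nabla_\vartheta v(\rho')|\le C|\rho-\rho'|$.*

*Proof.* Write the operator as $D-N$, with $D$ diagonal and $N\ge0$ off-diagonal. The row sums of $D^{-1}N$ are at most $2\beta/(1+\beta^2)\le\gamma<1$. So the inverse is entrywise nonnegative, and
$$u=\sum_{j\ge0}(D^{-1}N)^jD^{-1}\mathbf 1.$$
Since $(D-N)\mathbf 1\ge m\mathbf 1$, we have $u\le1/m$.

At site $t$, the $j$th term is $O(\gamma^j)$ and its gradient is $O((j+1)\gamma^j)$. It involves only counts and endpoints within distance $j$ of $t$. This gives (i) and (ii).

The schedules $k^{\rho,\phi}$ and $k^{\rho',\phi}$ agree on $[-j,j]$ except for a set of phases of measure $O((j+1)^2|\rho-\rho'|)$. Summing over $j$ gives (iii). □

A *Farey interval* is $[p/b,\,p'/b']$ with $p'b-pb'=1$. Its length is $1/(bb')$, and its *height* is $h=b+b'$. Splitting it at the mediant $(p+p')/h$ gives its two *children*. We use the following standard facts (see Berstel et al., 2008, Part I).

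**Lemma A.2** (Farey intervals and Christoffel words). *(i) Consecutive fractions with denominators at most $M$ bound a Farey interval of length at most $1/M$ and height in $(M,2M]$. Every Farey interval is obtained from some $[j,j+1]$ by repeatedly passing to children.*

*(ii) Attach the pair of one-letter words $(j,j+1)$ to $[j,j+1]$. If an interval carries $(K,K')$, attach $(K,KK')$ and $(KK',K')$ to its left and right children. Then the words attached to $[p/b,\,p'/b']$ are single periods of $k^{p/b,0}$ and $k^{p'/b',0}$.*

## B DETAILED PROOFS

### B.1 Proof of Theorem 4.2

The case $\rho=0$ is trivial. Otherwise let $N=\rho L$ and $\beta=e^{-\kappa}$. List the observation times, with multiplicity, as a nondecreasing sequence $(t_i)_{i\in\mathbb Z}$ with $t_{i+N}=t_i+L$. Put $x_i=\kappa t_i$ and $u=u^k$.

**Step 1: Explained variance.** Define
$$\nu_i=m\lambda u_{t_i}>0,\qquad g(x)=s^2\sum_{j\in\mathbb Z}\nu_je^{-|x-x_j|},\qquad Q(k)=\sum_{i=1}^N\nu_i.$$
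Applying $A^{-1}$ to (3) gives $mu_t=1-g(\kappa t)$. In particular,
$$\sigma^2\nu_i+g(x_i)=1.\tag{4}$$
Summing (3) over a period gives
$$m\sum_{t=1}^Lu_t=L-Q(k)/m.\tag{5}$$
So it suffices to show that a Sturmian schedule maximizes $Q$, for the given $N$ and $L$.

**Step 2: The cell formula.** For $y\le y'$ and any real $x$, let
$$\chi(x;y,y')=\frac{\tanh(x-y)+\tanh(y'-x)}2=\frac{\sinh(y'-y)}{\cosh(y'-y)+\cosh(2x-y-y')}\ge0,\tag{6}$$
$$\psi(\chi)=\frac{\chi}{s^2+\sigma^2\chi}=\min_z\Big\{\frac{\chi z^2}{s^2}+\frac{(1-z)^2}{\sigma^2}\Big\}.\tag{7}$$
Let $\mathcal Y$ be the set of nondecreasing real sequences with $y_{i+N}=y_i+\kappa L$. We claim that
$$Q(k)=\max_{y\in\mathcal Y}\ \sum_{i=1}^N\psi(\chi_i),\qquad\chi_i=\chi(x_i;y_{i-1},y_i).\tag{8}$$
The point $x_i$ is not required to lie in $[y_{i-1},y_i]$.

We first prove "$\ge$". Since $g-g''=2s^2\sum_j\nu_j\delta_{x_j}$, integration over one period gives $\int(g'^2+g^2)=2s^2\sum_{i=1}^N\nu_ig(x_i)$. With (4),
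$$Q(k)=\frac1{2s^2}\int(g'^2+g^2)+\sum_{i=1}^N\frac{(1-g(x_i))^2}{\sigma^2}.$$
Fix $y\in\mathcal Y$. On $[x_i,x_{i+1}]$,
$$\big(g^2\tanh(x-y_i)\big)'=g'^2+g^2-\big(g'-g\tanh(x-y_i)\big)^2\le g'^2+g^2.$$
Integrating and summing over $i$ yields $\int(g'^2+g^2)\ge2\sum_i\chi_ig(x_i)^2$. Now (7) gives $Q(k)\ge\sum_i\psi(\chi_i)$.

For equality, set
$$\alpha_i^-=\sum_{j\le i}\nu_je^{x_j},\qquad\alpha_i^+=\sum_{j>i}\nu_je^{-x_j},\qquad y_i=\tfrac12\log(\alpha_i^-/\alpha_i^+).$$
This sequence belongs to $\mathcal Y$. For both $l=i-1$ and $l=i$ we have $\alpha_l^-e^{-x_i}+\alpha_l^+e^{x_i}=g(x_i)/s^2$, and therefore
$$\tanh(y_l-x_i)=\frac{s^2\,(\alpha_l^-e^{-x_i}-\alpha_l^+e^{x_i})}{g(x_i)}.$$
Subtracting the two cases gives $\chi_i=s^2\nu_i/g(x_i)$. By (4), $\psi(\chi_i)=\nu_i$. This proves (8).

**Step 3: Supermodularity.** Let
$$\Lambda(y,y')=\max_{x\in\kappa\mathbb Z}\psi\big(\chi(x;y,y')\big),\qquad y\le y'.$$
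By (6), the maximum is attained at a lattice point $x$ nearest to $(y+y')/2$. The function $\Lambda$ is Lipschitz, and away from ties
$$\partial_{y'}\Lambda=\tfrac12\,\psi'(\chi)\operatorname{sech}^2(y'-x).$$

Fix $y'$ and increase $y$. While $x$ stays the same, $\chi$ decreases, so $\psi'(\chi)$ increases by concavity. When the midpoint crosses $x+\kappa/2$, the value of $\chi$ is continuous and $x$ is replaced by $x+\kappa$. At that moment $y'\ge x+\kappa/2$, so the factor $\operatorname{sech}^2$ does not decrease.

Thus $\partial_{y'}\Lambda$ is nondecreasing in $y$. Integrating in $y'$ shows that $\Lambda$ is supermodular on $\{y\le y'\}$.

**Step 4: An ordered maximizer.** The function $\Phi(y)=\sum_{i=1}^N\Lambda(y_{i-1},y_i)$ is continuous on $\mathcal Y$. It is invariant under the translations $y_i\mapsto y_{i+l}-\kappa r$ with $l,r\in\mathbb Z$, so it attains its maximum. Step 3 gives
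$$\Phi(y\wedge\tilde y)+\Phi(y\vee\tilde y)\ge\Phi(y)+\Phi(\tilde y),$$
so the pointwise minimum of two maximizers is a maximizer.

Let $\mathcal M$ be the set of maximizers with $y_i\ge\kappa i/\rho$ for all $i$. It is nonempty, closed, bounded below and stable under minima. Hence the element $y^*$ that minimizes $\sum_{i=1}^Ny_i$ is its least element. If $r\le l/\rho$, the translate $(y^*_{i+l}-\kappa r)_i$ lies in $\mathcal M$, and so $y^*_{i+l}\ge y^*_i+\kappa r$.

Define $t_i^*=\lfloor(y^*_{i-1}+y^*_i)/(2\kappa)+1/2\rfloor$. This sequence is nondecreasing and satisfies $t^*_{i+N}=t_i^*+L$. Moreover,
$$t^*_{i+l}-t^*_i\ge\lfloor l/\rho\rfloor>l/\rho-1\qquad\text{for all }i,l\in\mathbb Z.$$
Any two terms of the periodic sequence $t_i^*-i/\rho$ thus differ by less than 1. If $\zeta$ is its minimum, then $t_i^*=\lceil i/\rho+\zeta\rceil$. The number of indices $i$ with $t_i^*=t$ is then $k^*_t=k_t^{\rho,-\rho\zeta}$, a Sturmian schedule.

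Using (8) twice,
$$Q(k)\le\Phi(y^*)=\sum_{i=1}^N\psi\big(\chi(\kappa t_i^*;y^*_{i-1},y_i^*)\big)\le Q(k^*).\qquad\square$$

### B.2 Proof of Theorem 4.3

**(i)** Extend a word $k$ of length $T$ periodically. Theorem 4.2 and Lemma A.1(ii) give
$$F(k)\ge Tv(\bar k)-C.\tag{9}$$
Apply this to both arms in (2).

**(ii)** We show that, for every interval $I$ and every phase,
$$\big|F(k_I^{\rho,\phi})-|I|\,v(\rho)\big|\le C,\tag{10}$$
and that the same holds for $n-k^{\rho,\phi}$ at rate $n-\rho$.

Shift $I$ so that it starts at 1. Small increases in $\rho$ and $\phi$ do not change the word, so we may take $\rho$ rational and $\phi$ irrational. Then $n-k^{\rho,\phi}=k^{n-\rho,-\phi}$, and only (10) needs proof.

The mean of the word is within $1/|I|$ of $\rho$, so (9) and Lemma A.1(iii) give the lower bound. For the upper bound, continue the schedule over an adjacent interval $I'$ until a whole number of periods is complete. By Lemma A.1(ii),
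$$F(k_I)+F(k_{I'})\le(|I|+|I'|)\,v(\rho)+C.$$
Subtracting the lower bound for $I'$ proves (10), and (ii) follows from (2).

**(iii)** Let $\mathbb E$ denote the average over a uniform phase. Stationarity and (3) give
$$\mathbb E[(m+\lambda k_0)u_0]=1,\qquad\mathbb E[a(u_1-u_0)^2+(m+\lambda k_0)u_0^2]=v(\rho).$$
With $\bar u=1/(m+\lambda\rho)$, it follows that
$$v(\rho)-\bar u=\mathbb E\big[a(u_1-u_0)^2+(m+\lambda k_0)(u_0-\bar u)^2\big]\ge0.$$
Equality holds exactly when $u\equiv\bar u$. By (3), this means $k\equiv\rho$. □

We also record that $v$ is convex. Concatenate long Sturmian words of equal length with rates $\rho$ and $\rho'$. Then (9), (10) and continuity give $2v((\rho+\rho')/2)\le v(\rho)+v(\rho')$. Being convex and bounded on $[0,\infty)$, $v$ is nonincreasing.

### B.3 Proof of Theorem 4.4

Steps 1–3 concern one arm, with rates in $[0,n+1]$.

**Step 1: Blocks.** For functions of two real variables, define
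$$(PR)(z,z')=\max_x\{P(z,x)+R(x,z')\},\qquad\operatorname{tr}P=\max_zP(z,z).$$
The product is associative and the trace is cyclic. A *block* with parameters $(f,\xi,G,H)$, where $0<G<H$, is
$$P(z,z')=f-2G\Big(\frac{z+z'}2-\xi\Big)^2-2H\Big(\frac{z-z'}2\Big)^2.$$
Its trace is $f$. With $m_j=m+\lambda j$, the function
$$B_j(z,z')=\max_x\{2x-m_jx^2-2a(x-z)^2-2a(x-z')^2\}$$
is the block with parameters $\big(1/m_j,\ 1/m_j,\ 2am_j/(4a+m_j),\ 2a\big)$.

For $L$-periodic $k$, equation (3) gives
$$\sum_{t=1}^Lu_t^k=\max_{x\ L\text{-periodic}}\sum_{t=1}^L\big[2x_t-m_{k_t}x_t^2-a(x_{t+1}-x_t)^2\big]=\operatorname{tr}(B_{k_1}\cdots B_{k_L}).$$
The last equality uses $a(x-x')^2=\min_z\{2a(x-z)^2+2a(z-x')^2\}$.

Put $\omega=\sqrt{1-G/H}$. Each block factors as $P=P^{1/2}P^{1/2}$, where
$$P^{1/2}(z,z')=f/2-H\big[(z-\xi)^2+(z'-\xi)^2-2\omega(z-\xi)(z'-\xi)\big].$$
Let $S=P\circ R:=P^{1/2}RP^{1/2}$. Maximizing separately over the sum and the difference of the two inner variables shows that $S$ is a block, with
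$$\begin{aligned}
f_S&=f_P+f_R-\Delta,&\Delta&=\frac{2G_PG_R}{G_P+G_R}(\xi_P-\xi_R)^2,\\
G_S&=H_P\frac{G_P+G_R}{H_P+G_R},&H_S&=H_P\frac{G_P+H_R}{H_P+H_R},\\
\xi_S&=\xi_P+\frac{\omega_PG_R}{G_P+G_R}(\xi_R-\xi_P),\quad&\omega_S^2&=\frac{\omega_P^2\,\omega_R^2\,H_PH_R}{(H_P+G_R)(H_R+G_P)}.
\end{aligned}\tag{11}$$

**Step 2: The Farey recursion.** Attach $(B_j,B_{j+1})$ to $[j,j+1]$. If an interval carries $(P,R)$, attach $(P,P\circ R)$ and $(R\circ P,R)$ to its children.

Any concatenation of the words $(K,K')$ of Lemma A.2 has the same trace as the corresponding product of $(P,R)$. This follows by induction. For the left child, move a leading factor $P^{1/2}$ to the end of the product. For the right child, move a trailing factor $R^{1/2}$ to the front. Therefore $f_P=b\,v(p/b)$, $f_R=b'v(p'/b')$, and
$$h\,v\Big(\frac{p+p'}h\Big)=b\,v\Big(\frac pb\Big)+b'v\Big(\frac{p'}{b'}\Big)-\Delta.$$

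By (11), $[G_S,H_S]\subset[G_P,H_P]$, so all values of $G$ and $H$ stay in $[c,C]$. Hence $c\,\omega_P\omega_R\le\omega_S\le\omega_P\omega_R$. The initial blocks have $\omega\in[c,1-c]$. By induction, a block for denominator $b$ has $e^{-Cb}\le\omega\le e^{-cb}$.

Passing to the left child increases the height by $b$. It multiplies the distance between the two centers $\xi$ by $\omega_PG_R/(G_P+G_R)\in[e^{-Cb},e^{-cb}]$. The right child is symmetric. Consequently,
$$e^{-Ch}\le\Delta\le Ce^{-ch}.\tag{12}$$

**Step 3: Slopes of $v$.** The chord of $v$ over a Farey interval has slope $bf_R-b'f_P$. The slopes for its left and right children differ from this by $-b\Delta$ and $+b'\Delta$. We deduce three facts.

*(a) In the interior of a Farey interval of height $h$, $v'$ varies by at most $Ce^{-ch}$.* The inward derivatives at the endpoints are limits of chord slopes of descendants. Heights increase strictly with each generation, so we can sum the upper bounds in (12).

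*(b) If $\rho<\rho'$, then $v'(\rho'-)-v'(\rho+)\ge e^{-C/(\rho'-\rho)}$.* By Lemma A.2(i), $[\rho,\rho']$ contains a Farey interval of height at most $2\lceil2/(\rho'-\rho)\rceil$. The slopes for its children differ by $h\Delta$. Applying (b) on $[n,n+1]$ also shows that $-C\le v'\le-c$ on $[0,n]$.

*(c) $v$ has a corner at every rational in $(0,n)$.* First let $\rho$ be a mediant, and put $S=P\circ R$ and $S'=R\circ P$. The words $K(KK')^r$ are Sturmian periods whose rates are Farey neighbors of $\rho$ and increase to $\rho$. Setting every variable equal to $\xi_S$ gives
$$\operatorname{tr}(PS^r)\ge f_P+rf_S-2G_P(\xi_S-\xi_P)^2.$$
The chord from such a rate to $\rho$ has slope $(b+rh)f_S-h\operatorname{tr}(PS^r)$. Letting $r\to\infty$, and arguing symmetrically on the right,
$$\begin{aligned}v'(\rho-)&\le bf_S-hf_P+2hG_P(\xi_S-\xi_P)^2,\\ v'(\rho+)&\ge hf_R-b'f_S-2hG_R(\xi_{S'}-\xi_R)^2.\end{aligned}\tag{13}$$
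By (11), the jump is at least
$$h\Delta\Big(1-\frac{\omega_P^2G_R+\omega_R^2G_P}{G_P+G_R}\Big)>0.$$

At an integer $j$, bound $\operatorname{tr}(B_{j\pm1}B_j^r)$ in the same way, setting every variable equal to $1/m_j$. Since $2G_{B_{j\pm1}}<m_{j\pm1}$, this gives $v'(j-)<-\lambda/m_j^2<v'(j+)$.

**Step 4: Two arms.** The reflection $\rho\mapsto n-\rho$ preserves Farey intervals and their heights, so (a)–(c) hold for $V$. Each irrational lies inside Farey intervals of arbitrarily large height. This proves (i).

Lemma A.1(iii) gives
$$|V'(\rho\pm;\vartheta)-V'(\rho\pm;\vartheta')|\le C|\vartheta-\vartheta'|.\tag{14}$$
Suppose $\rho=\rho^*(\vartheta)<\rho'=\rho^*(\vartheta')$. Then $V'(\rho+;\vartheta)\ge0\ge V'(\rho'-;\vartheta')$. By (b) and (14), $e^{-C/(\rho'-\rho)}\le C|\vartheta-\vartheta'|$, which proves (ii).

Passing to $\vartheta^w$ multiplies $v_1$ by $w$. Thus, at irrational $\rho$,
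$$V'(\rho;\vartheta^w)=|v_1'(\rho)|\,\big(W(\rho)-w\big),\qquad W(\rho)=\frac{v_0'(n-\rho)}{v_1'(\rho)}.\tag{15}$$
The function $W$ is strictly increasing, takes values in $[c,C]$, jumps at each rational and satisfies (a). With the conventions $W(0-)=0$ and $W(n+)=\infty$, we have $\rho^*(\vartheta^w)=\rho$ exactly when $W(\rho-)\le w\le W(\rho+)$.

The fractions with denominators at most $M$ cut $[0,n]$ into at most $nM^2$ open intervals. The total increase of $W$ within these intervals is at most $CM^2e^{-cM}$, which tends to zero. So $W$ increases only by its jumps at rationals, proving (iii).

If $W(\rho-)<w<W(\rho+)$, the one-sided optimality conditions at $\rho$ are strict. By (14), they persist on a neighborhood of $\vartheta^w$. Fubini's theorem now gives (iv). □

### B.4 Proof of Theorem 4.6

**Step 1: Lower bound.** Since $\rho^*$ is continuous and nonconstant, it takes an irrational value at some interior point $\vartheta$ of $\Theta$. The function $W$ in (15) is continuous at that value and equals 1 there. Fix a rational $\rho_0=p/b$ close enough to it that $\vartheta^{w_0}$ is interior to $\Theta$, where $w_0=W(\rho_0+)$.

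Let $\epsilon=T^{-1/2}$ and $w_\pm=w_0\pm\epsilon$. Fix a right Farey neighbor $p'/b'$ of $\rho_0$. The Farey interval
$$\Big[\frac pb,\ \frac{p'+rp}{b'+rb}\Big]$$
has height at least $r$ and length $\delta\ge c/r$. Taking $r=\lceil C\log T\rceil$, property (a) gives $w_0\le W\le w_0+\epsilon/2$ in its interior.

By (15), under $w_+$ we have $V'\le-c\epsilon$ to the left of $\rho_0+\delta$. Under $w_-$ we have $V'\ge c\epsilon$ to the right of $\rho_0$. Let $\mathcal E=\{\bar k\le\rho_0+\delta/2\}$. Then (9) gives
$$\mathrm{Reg}_T(\vartheta^{w_+})+\mathrm{Reg}_T(\vartheta^{w_-})\ge cT\epsilon\delta\,\big[\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\big]-C.$$

The two laws of the complete array of potential outcomes differ only by a factor $\varrho=w_+/w_-$ in the covariance of $nT$ centered Gaussian variables. Their Kullback–Leibler divergence is
$$\tfrac{nT}2(\varrho-1-\log\varrho)\le C.$$
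The counts are a function of this array and independent randomness. The Bretagnolle–Huber inequality $\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2) therefore proves (i).

**Step 2: Estimating $\vartheta$.** By compactness, all rates $\rho_j$ are bounded away from $0$ and $n$. Within an epoch, each arm is thus sampled with gaps at most $C$.

For one arm, let $t_1<t_2<\cdots$ be its sampled periods in $E_{j-1}$, and take one outcome $Z_i$ from each. Let $(\ell,\ell')$ be the most frequent value of $(t_{i+1}-t_i,\ t_{i+2}-t_i)$. For $j\ge C$, it occurs for at least $c2^j$ indices. Average $(Z_i^2,\ Z_iZ_{i+1},\ Z_iZ_{i+2})$ over those indices. This estimates
$$(s^2+\sigma^2,\ s^2\beta^\ell,\ s^2\beta^{\ell'}).$$
For each of the finitely many possible pairs $1\le\ell<\ell'$, this function of $(\beta,q,\sigma^2)$ has a Lipschitz inverse on the parameter box. Let $\hat\vartheta_j$ be a least-squares fit in $\Theta$ to the six averages. In the first $C$ epochs, use any fixed point of $\Theta$.

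Condition on all variables up to the last period $t_0$ before the epoch. The schedule in the epoch is then fixed. Write
$$\mu_t=\mu'_t+\beta^{t-t_0}(\mu_{t_0}-\mu'_{t_0}),\tag{16}$$
where $\mu'$ has an independent stationary initial value and the same subsequent innovations as $\mu$.

Replacing $\mu$ by $\mu'$ changes each average by $O(2^{-j})$ in $L^4$. After the replacement, each average is an unbiased Gaussian quadratic form with variance $O(2^{-j})$. The fourth central moment of such a form is at most 15 times its squared variance. Hence $D_j=|\hat\vartheta_j-\vartheta|$ satisfies
$$\mathbb ED_j^4\le C4^{-j}.\tag{17}$$

**Step 3: Upper bounds.** Split the schedule wherever its rate changes. By Lemma A.1(ii) and (10),
$$\mathrm{Reg}_T\le C+\sum_{1\le j\le\log_2T}\Big(2^j\,\mathbb E[V(\rho_j)-V^*]+C\,\mathbb P(\rho_j\ne\rho_{j-1})\Big).\tag{18}$$
Since $\rho_j$ minimizes $V(\cdot\,;\hat\vartheta_j)$, inequality (14) and Theorem 4.4(ii) give
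$$V(\rho_j)-V^*\le CD_j|\rho_j-\rho^*|\le\frac{CD_j}{\log(e+1/D_j)}.$$
Split according to whether $D_j\le2^{-j/4}$. By (17), the expectation is at most $C2^{-j/2}/j+C2^{-5j/4}$. Summing in (18) proves (ii).

If $\rho^*$ is constant near $\vartheta$, then (17) gives $\mathbb P(\rho_j\ne\rho^*)\le C_\vartheta4^{-j}$, and the series in (18) converges. Theorem 4.4(iv) proves (iii).

**Step 4: The plug-in estimator.** In (1), replace the weights in epoch $j$ by those of the finite problem on $E_j\cap[1,T]$ with parameter $\hat\vartheta_j$. We compare this estimator with $\hat\tau_T^{\rm Smooth}$ in two stages.

First restrict to the epoch, keeping the true parameter. By Lemma A.1(ii), the weight changes decay geometrically away from the ends of the epoch. Their contribution to $T\hat\tau$ is $O(1)$ in $L^2$.

Then substitute $\hat\vartheta_j$. Each weight changes by at most $CD_j$, and these changes are determined before the epoch starts. By (16) and (17), their contribution in $L^2$ is at most $C(2^j\,\mathbb ED_j^2)^{1/2}+C=O(1)$.

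There are $O(\log T)$ epochs, so $T^2\,\mathbb E(\hat\tau-\hat\tau_T^{\rm Smooth})^2\le C\log^2T$. Equation (2) gives (iv) and the final assertion. □

### B.5 Proof of Theorem 5.1

**(i)** Consider one arm under the Gaussian prior. Given $\theta$ and the data, $\sum_t\mu_t$ has variance $F$. Its conditional mean is affine in $\theta$, with slope $u^\top A_T\mathbf 1\ge mF$. The posterior precision of $\theta$ is
$$1+\mathbf 1^\top A_T\mathbf 1-(A_T\mathbf 1)^\top(A_T+\lambda k)^{-1}A_T\mathbf 1\le mT-m^2F+C.$$
So the posterior variance of $\sum_t\mu_t$ is at least
$$F+\frac{m^2F^2}{mT-m^2F+C},$$
which increases in $F\in[0,T/m]$.

Since $v^\circ(\rho)\ge\sigma^2/\rho$, we can fix $\delta>0$ such that $v_d^\circ(\delta)\ge V^\circ$ for both arms. Note that $1-mv(\delta)\ge c$, because $v(0)=1/m$ and $v'\le-c$. By (9) and the monotonicity of $v$, the last display is at least $Tv^\circ(\max\{\bar k,\delta\})-C$. Adding the two arms gives at least $TV^\circ-C$, whatever the realized counts.

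**(ii)** Fix the phase and one arm, and write $u=u^k$. Put $\alpha=1/(1-mv)$ and $r_t=\alpha\lambda k_tu_t-1$. By (3), $r=\alpha A(v\mathbf 1-u)$. The error in the estimated total is $\sum_{t\le T}r_t(\theta+X_t)$ plus independent noise of variance $\alpha^2\lambda\sum_{t\le T}k_tu_t^2$.

By (10) and Lemma A.1(ii), $\sum_{t\le T}u_t=Tv+O(1)$. Hence $\sum_{t\le T}r_t=O(1)$, and the bias is $O(|\theta|)$. Since covariances decay geometrically,
$$\operatorname{Var}\sum_{t\le T}r_tX_t=\sum_{t\le T}r_t(A^{-1}r)_t+O(1)=-\alpha\sum_{t\le T}r_tu_t+O(1).$$
Adding the noise variance leaves $\alpha\sum_{t\le T}u_t+O(1)=Tv^\circ+O(1)$. The arms are independent given the phase, so (ii) follows.

**(iii)** Averaging (3) over the phase gives $\mathbb E[\alpha\lambda k_tu_t]=1$. Given the phase, $Y^+_{d,t}$ has expectation equal to the arm's count times $n^{-1}\sum_iY_{it}(d)$. Combining these two facts proves unbiasedness. □

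### B.6 Proof of Theorem 5.2

For $z\in\mathbb R^2$, the Woodbury identity gives
$$z^\top\mathcal I(k)z=\min_x\Big\{x^\top A_Tx+\sum_{t\le T}\big[\lambda_1k_t(z_1-x_t)^2+\lambda_0(n-k_t)(z_0-x_t)^2\big]\Big\}.$$
Replace $A_T$ by $A$ acting on $T$-periodic sequences. This alters at most four entries. Both minimizers satisfy $|x_t|\le|z|$ by the maximum principle, so the value changes by $O(|z|^2)$. It remains to show that a Sturmian schedule maximizes the periodic value for given $\bar k$.

Suppose $\lambda_1>\lambda_0$. Shifting $x$ by the constant $(\lambda_1z_1-\lambda_0z_0)/(\lambda_1-\lambda_0)$ removes all terms $k_tx_t$. The objective becomes a function of $\bar k$ and $z$, plus
$$x^\top\big(A+n\lambda_0+(\lambda_1-\lambda_0)k\big)x-2\zeta\sum_tx_t,$$
where $\zeta$ does not depend on $k$.

The minimum of this expression is $-\zeta^2\sum_t\tilde u^k_t$, where $\tilde u^k$ solves (3) with parameters $(a,\ m+n\lambda_0,\ \lambda_1-\lambda_0)$. Every positive triple arises from an AR(1) model with $\beta\in(0,1)$, so Theorem 4.2 applies.

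If $\lambda_1<\lambda_0$, exchange the arms. The periodic inequality for $\lambda_1=\lambda_0$ follows by continuity. □
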